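# Large Gaussian reservoirs have positive topological entropy for every gain above one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reservoir of an echo state network (ESN) is usually obtained by drawing a random weight matrix and scaling it. Mean-field theory and simulations indicate that a large undriven reservoir is chaotic once its spectral radius exceeds unity. In this paper we prove a topological form of this statement for networks of finite size. Consider $N$ tanh units with independent Gaussian weights of variance $g^2/N$. For every fixed $g>1$, the undriven reservoir has positive topological entropy with probability tending to one as $N\to\infty$. This holds for standard, leaky integrator and continuous-time networks. In discrete time, every input of amplitude at most $N^{-3}$ admits a continuum of responses, and the number of distinguishable ones grows exponentially with the observation time. We obtain these results by a local bifurcation analysis at the origin, where nearly neutral oscillatory modes interact through random Lotka–Volterra equations. The chaotic trajectories that we construct have small amplitude and evolve slowly. We do not show that they attract other trajectories.

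*Keywords:* Echo state network, Spectral radius, Edge of chaos, Bifurcation, Topological entropy

## 1. Introduction

An echo state network (Jaeger, 2001) processes a signal by feeding it into a fixed random recurrent network, the reservoir, and training a readout of the reservoir state. The method relies on the *echo state property* (ESP), which requires the input history to determine that state. The main design parameter is the spectral radius of the weight matrix, and the value at which the ESP is lost is commonly called the "edge of chaos".

Yildiz, Jaeger, and Kiebel (2012) studied the loss of the ESP through local bifurcations of the undriven reservoir. They exhibited degenerate bifurcations at the origin which destroy the ESP in small, specially tuned networks. They also questioned the word "chaos", pointing out that the first instability typically produces an oscillation. This raises a basic question: does a typical finite reservoir with spectral radius above unity contain any chaos, and how soon does it appear?

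The evidence for chaos is strong but indirect. Mean-field theory predicts a positive Lyapunov exponent for every gain $g>1$ (Molgedey, Schuchhardt, & Schuster, 1992; Sompolinsky, Crisanti, & Sommers, 1988), and it has recently been extended to the whole Lyapunov spectrum (Clark, 2026; Wang & Dai, 2026). Its rigorous versions (Ben Arous & Guionnet, 1995; Moynot & Samuelides, 2002) let the network size tend to infinity on a bounded time interval, so they cannot distinguish chaos from a long transient. Simulations show a quasi-periodic route to chaos (Doyon, Cessac, Quoy, & Samuelides, 1993) and a positive entropy rate (Engelken, Wolf, & Abbott, 2023). The expected number of equilibria is exponentially large (Wainrib & Touboul, 2013), but many equilibria do not imply chaos. Proofs of chaos exist for designed weights (e.g. Wang, 1991). To our knowledge, positive entropy has not been proved for typical large random networks at any gain.

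Here we prove it for Gaussian weights at every gain $g>1$. The proof rests on the observation that a large reservoir needs no tuning to be close to a highly degenerate bifurcation. For $g>1$ the stability boundary passes through the spectrum, and of the order of $L$ eigenvalues lie within distance $L/N$ of it. The intensities of these modes obey Lotka–Volterra equations. Because the weight matrix is far from normal, the coefficients of these equations have random fluctuations of order one. For large $L$, some group of modes therefore comes close to any prescribed Lotka–Volterra system. The main difficulty is to control the remaining modes, for which estimates in the Euclidean norm fail by a power of $N$.

Section 2 states the results. In Section 3 we construct a Lotka–Volterra system with a hyperbolic horseshoe. Section 4 describes the nearly neutral modes and introduces a norm in which the other modes can be controlled. In Section 5 we transfer the horseshoe to the reservoir. We end with a discussion of what the result does and does not say. The random matrix estimates are proved in the Appendix.

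## 2. Random echo state networks

Let $A$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $W=gA$. The spectral radius $\rho(W)$ tends to $g$ in probability (Bai & Yin, 1986). We consider the reservoir

$$x_{t+1}=(1-a)x_t+a\tanh(Wx_t+W^{in}u_{t+1}),\qquad x_t\in[-1,1]^N. \tag{1}$$

The standard ESN has $a=1$, and $a<1$ gives the leaky integrator ESN. The leaking rate is deterministic. It may depend on $N$, subject to $N^{-4}\le a\le1$. We write $F$ for the update map with zero input. We also consider the continuous-time network

$$\dot x=-x+\tanh(Wx), \tag{2}$$

which, in the variable $h=Wx$, is the model of Sompolinsky et al. (1988).

**Definition 2.1.** A trajectory is *entire* if it is defined for all $t\in\mathbb Z$. Two trajectories are $(n,\delta)$-*separated* if $\|x_t-x'_t\|_\infty\ge\delta$ for some $0\le t\le n$. If $s(n,\delta)$ is the largest number of pairwise separated trajectories of $F$, the *topological entropy* is

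$$h_{top}(F)=\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1}\log s(n,\delta).$$

The entropy of a flow is that of its time-one map.

Under the ESP each input has exactly one entire trajectory. An instability of the origin destroys this uniqueness, but it need not create entropy. Our main result is the following.

**Theorem 2.1.** *Fix $g>1$, $H>0$ and $\eta_0>0$. With probability tending to one as $N\to\infty$, the following statements hold.*

*(i) $h_{top}(F)\ge aH/N$.*

*(ii) The flow (2) on $[-1,1]^N$ has topological entropy at least $H/N$.*

*(iii) For every input with $\sup_t\|W^{in}u_t\|_\infty\le N^{-3}$, the reservoir (1) has a continuum of entire trajectories with distinct states at time $0$, all satisfying $\sup_t\|x_t\|_\infty\le N^{-1/2+\eta_0}$. For some $\delta_N>0$ and all large $n$, at least $\exp(aHn/N)$ of them are pairwise $(n,\delta_N)$-separated.*

By the variational principle and Ruelle's inequality, (i) implies that $F$ has an ergodic invariant measure with a positive Lyapunov exponent. The theorem also applies to the usual practice of fixing one matrix and scanning its spectral radius.

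**Corollary 2.2.** *Let $a=1$ and $W=\varrho A/\rho(A)$, and fix $\varrho_{max}>1$. The Lebesgue measure of the set of $\varrho\in(1,\varrho_{max}]$ with $h_{top}(F)=0$ tends to zero in probability.*

**Proof.** By Theorem 2.1, Fubini's theorem and dominated convergence, the expected measure of the set of $g\in(1,\varrho_{max}+1]$ with zero entropy tends to zero. Now use $\varrho=g\rho(A)$ and $\rho(A)\to1$. □

**Remark.** For chaos of small amplitude, the threshold $g=1$ is exact. Let $g<1$ and $a=1$. The bounds of Bai and Yin (1986) on the norms of powers give $\sum_k\|W^k\|\le C(g)$ with probability tending to one. An entire zero-input trajectory satisfies $h_t=\sum_{k\ge1}W^k(\tanh h_{t-k}-h_{t-k})$, where $h_t=Wx_t$. If $\sup_t\|h_t\|_\infty^2<1/C(g)$, taking Euclidean norms shows that $h\equiv0$.

## 3. A horseshoe in a Lotka–Volterra system

We write Lotka–Volterra systems in logarithmic coordinates,

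$$\dot q=V(q)=b+Me^{q},\qquad q\in\mathbb R^m, \tag{3}$$

where the exponential acts component-wise and the coefficients may have any signs.

Chaos in such systems was found by Arneodo, Coullet, and Tresser (1980). Analytical constructions use conserved quantities (Kozlov & Vakulenko, 2013) or external periodic forcing (Pireddu & Zanolin, 2008). We need an autonomous example which is hyperbolic in the full state space, and we give a direct construction.

**Proposition 3.1.** *There is a system (3) with a compact hyperbolic set $\Lambda$ without equilibria, containing orbits $\chi^s$, $s\in\{0,1\}^{\mathbb N}$, with the following properties. The first four coordinates of $\chi^s(\tau)$ do not depend on $s$ and traverse a periodic orbit of minimal period $\Theta$. Another coordinate of $\chi^s(k\Theta)$ lies in $U_{s_k}$, where $U_0,U_1$ are disjoint compact intervals.*

The proof occupies the rest of this section.

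### 3.1. An oscillator

Take $\dot q=M_0(e^q-1)$ in $\mathbb R^4$, with $M_0$ circulant. Write $q_j=z_0+zi^j+\bar z(-i)^j+z_2(-1)^j$, and let $M_0$ have the eigenvalues $-1,\ \nu+i,\ \nu-i,\ -1$ on these four Fourier modes. For $\nu=0$, the relevant terms are

$$\dot z_0=-z_0-|z|^2+\cdots,\qquad \dot z_2=-z_2-\tfrac12(z^2+\bar z^2)+\cdots,$$

$$\dot z=i\left(z+z_0z+z_2\bar z+\tfrac12z|z|^2+\tfrac16\bar z^3\right)+\cdots.$$

To second order, the center manifold is $z_0=-|z|^2$, $z_2=\alpha z^2+\bar\alpha\bar z^2$, with $\alpha=(-1+2i)/10$. The reduced equation has no quadratic terms. Its coefficient of $z|z|^2$ is $i(\alpha-\frac12)$, which has real part $-1/5$.

By the Hopf theorem (Kuznetsov, 2004), for small $\nu>0$ there is a hyperbolic attracting periodic orbit $q(\tau)$. Multiplying $M_0$ by a positive number gives it any desired period $\Theta$.

### 3.2. Arbitrary periodic signals

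For $k\in\mathbb R^4$ and $\lambda>0$, add a species with

$$\dot p=k\cdot M_0(e^q-1)+\lambda(1-e^p).$$

This equation is linear in $e^{-p}$. Along the oscillator it has the hyperbolic attracting periodic solution

$$e^{-p(\tau)}=e^{-k\cdot q(\tau)}\int_0^\infty\lambda e^{-\lambda s}e^{k\cdot q(\tau-s)}\,ds.$$

As $\lambda\to0$, the function $e^{p(\tau)}$ converges uniformly to a positive multiple of $e^{k\cdot q(\tau)}$. By the Stone–Weierstrass theorem, these exponentials span a dense subspace of the continuous $\Theta$-periodic functions.

Thus finitely many such species can supply, as an affine combination of their densities, an arbitrarily good $L^1$ approximation to any piecewise continuous periodic signal. The enlarged system is still of the form (3), and its periodic orbit is still hyperbolic and attracting.

### 3.3. Stretching and folding

Consider two further species, driven by a piecewise continuous signal $\beta$:

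$$\dot p_1=\beta_1(\tau)-e^{p_1}-3e^{p_2},\qquad \dot p_2=\beta_2(\tau)+e^{p_1}-e^{p_2}. \tag{4}$$

Let $\mathcal G$ be the closure, in the $C^1$ topology on compact sets, of the solution maps of (4) over all signals and time intervals. It is closed under composition. Short strong pulses show that it contains all translations.

Translate one species far downwards, wait one time unit, and translate back. In the limit this gives two maps in $\mathcal G$. With $\psi(x)=\log(1+e^x)$, they are

$$S_1(p)=(p_1-\psi(p_1),\ p_2+\psi(p_1)),\qquad S_2(p)=(p_1-3\psi(p_2),\ p_2-\psi(p_2)).$$

Since $\psi(x+R)-R\to x$ as $R\to\infty$, composing with translations also gives $T_1(p)=(0,p_1+p_2)$ and $T_2(p)=(p_1-3p_2,0)$. Following $T_2T_1T_2S_1$ by a translation, we see that $\mathcal G$ contains

$$p\mapsto(f(p_1)+9p_2,\ 0),\qquad f(x)=12\psi(x)-3x-R. \tag{5}$$

For large $R$, the preimage under $f$ of $I=[-2R/3,2R/3]$ consists of two intervals, close to $[-5R/9,-R/9]$ and $[R/27,5R/27]$. On neighborhoods of these intervals, $|f'|\ge5/2$.

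Any diffeomorphism which is $C^1$-close to (5) on $I\times[-1,1]$ therefore stretches two vertical strips across this rectangle. On these strips it preserves the cone $|\delta p_2|\le|\delta p_1|/20$, expands it by at least $3/2$, and has a small Jacobian determinant. By the cone criterion, it has a hyperbolic set conjugate to the full shift on two symbols (Katok & Hasselblatt, 1995).

Choose a signal whose solution map is this close to (5), and repeat it periodically. Solution maps depend continuously on $\beta\in L^1$, so we may replace the signal by one supplied by the system of Section 3.2. The result is an autonomous system (3). Over the product of the periodic orbit and the horseshoe, its linearized return map is block triangular with hyperbolic diagonal blocks. This set is therefore hyperbolic, which proves Proposition 3.1. □

## 4. The critical modes of a large reservoir

Products of vectors are taken component-wise. We write $(x,y)=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=(x,\bar x)$. For matrices, $\|Y\|$ is the operator norm and $\|Y\|_2^2=N^{-1}\operatorname{tr}Y^*Y$. We set

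$$c=1/100,\qquad T=N^{1-c},\qquad K=N^\eta,$$

where $\eta>0$ is fixed and sufficiently small. Constants $C$ do not depend on $N$ or $a$. The exponent in $K^{O(1)}$ is an absolute constant, so such factors can be made smaller than any given power of $N$.

### 4.1. The spectrum near the stability boundary

The linearization of $F$ at the origin is $B=(1-a)I+aW$. Almost surely the eigenvalues $\lambda_j$ of $W$ are simple and nonzero. Let $P_j$ be their spectral projections, and put

$$\mu_j=1-a+a\lambda_j,\qquad d_j=\frac Na\log|\mu_j|,\qquad \omega_j=\frac1a\arg\mu_j,\qquad \sigma_j=\|P_j\|_2=\frac{\|P_j\|}{\sqrt N}.$$

Thus $d_j$ is a growth rate, $\omega_j$ is a frequency, and $\sigma_j$ is a normalized condition number. The *critical modes* are

$$S=\{j:\operatorname{Im}\lambda_j>0,\ |d_j|\le N^c\},$$

and we write $S_D=\{j\in S:|d_j|\le D\}$. For $j\in S$ let $P_jx=\ell_j(x)r_j$, with $\|r_j\|=1$.

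Let $Q^-$ and $Q^+$ be the spectral projections for $d_j<-N^c$ and $d_j>N^c$, and let $Q=Q^-+Q^+$. Define

$$G_t=\begin{cases}B^tQ^-,&t\ge0,\\ B^tQ^+,&t<0,\end{cases}\qquad \alpha_t=\left(1+\sqrt{\frac N{1+a|t|}}\right)e^{-a|t|/(4T)}.$$

Note that

$$a\sum_t\alpha_t\le C\sqrt{NT}=CN^{1-c/2}. \tag{6}$$

**Proposition 4.1.** *With probability tending to one, the following hold.*

*(a) $\|A\|\le3$, no real eigenvalue has $|d_j|\le N^c$, and $\sum_{j\in S}(1+\sigma_j)/(1+|d_j|)\le K$.*

*(b) If $j_1,\dots,j_4\in S$ and $\Omega=\pm\omega_{j_1}\pm\dots\pm\omega_{j_4}$ does not cancel identically, then $\operatorname{dist}(a\Omega,2\pi\mathbb Z)\ge aN^{-1/4}$. Also $(r_j,r_k)=o(1)$ and $(r_j,\bar r_k)=\delta_{jk}+o(1)$, uniformly on $S$.*

*(c) $\|G_t\|_2\le K^2\alpha_te^{-a|t|/(4T)}$ for all $t$.*

*Furthermore, for any $\kappa>0$, each of the following holds with probability at least $1-\kappa$ for large $N$.*

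*(d) Given $D\ge1$, for a suitable $R=R(\kappa,D)$ we have $|S_D|\le R$ and $\sigma_j\in[1/R,R]$ on $S_D$. Moreover $\sum_{j\in S\setminus S_D}(1+\sigma_j^2)/d_j^2\le C/(\kappa D)$.*

*(e) Given a bounded open interval $I$, for a suitable $R=R(\kappa,I)$, any integer $J$ and any fixed $L\ge L_0(\kappa,I,J)$, at least $J$ critical modes satisfy $d_j/L\in I$ and $\sigma_j\in[1/R,R]$.*

The proof is given in the Appendix.

### 4.2. An adapted norm

We will work at squared amplitude of order $1/N$. In view of (6), the non-critical modes are then a small perturbation, provided that $G_t$ acts with its average gain $\|G_t\|_2$. Its operator norm can be larger by a factor $\sqrt N$. The next lemma supplies a norm in which only the average gain matters.

**Lemma 4.2.** *With probability tending to one there is a norm $\|\cdot\|_X$ on $\mathbb C^N$ such that, for all $t\in\mathbb Z$ and $j\in S$,*

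$$\|x\|_\infty\le\|x\|_X\le N\|x\|_\infty,\qquad \|r_j\|_X,\ \|\bar r_j\|_X\le K,\qquad \|xyz\|_X\le\|x\|_X\|y\|_X\|z\|_X, \tag{7}$$

$$\|G_tWx\|_X\le K^4\alpha_t\|x\|_X,\qquad |\ell_j(x)|\le K^2(1+\sigma_j)\|x\|_X. \tag{8}$$

**Proof.** By orthogonal invariance we may write $A=OA_0O^T$, where $A_0$ has the law of $A$ and $O$ is an independent Haar orthogonal matrix. We condition on an $A_0$ satisfying Proposition 4.1(a)–(c).

*Traceless products.* For odd $n\ge3$, project the tensor $\sum_ie_i^{\otimes(n+1)}$ orthogonally onto the traceless symmetric tensors. The projection has Euclidean norm at most $\sqrt N$. Contracting it with $n$ vectors defines a vector $\mathsf H(x_1,\dots,x_n)$. For example,

$$\mathsf H(x,y,z)=xyz-\tfrac N{N+2}\big((x,y)z+(x,z)y+(y,z)x\big). \tag{9}$$

In general, the formula for the harmonic part of a homogeneous polynomial shows that the projection corresponds to

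$$\sum_kc_k\Big(\sum_ix_i^2\Big)^k\sum_ix_i^{n+1-2k},\qquad c_0=1,\quad c_k=O(N^{-k}).$$

Hence $\mathsf H(x_1,\dots,x_n)-x_1\cdots x_n$ is a linear combination of shorter odd products. Each coefficient is a bounded number times a product of coordinate averages, in which every omitted vector occurs exactly once. By induction on $n$, the product $x_1\cdots x_n$ is in turn a combination, with coefficients of the same kind, of single factors and of traceless products of subfamilies.

*Sources and primitives.* Write $Y^\circ=Y-N^{-1}(\operatorname{tr}Y)I$ and $Y_{k,t}=W^kG_t/(K^2\alpha_t)$. We define two kinds of vectors, and their sizes, recursively.

- A *source* is a coordinate vector $e_i$, of size $0$, or a traceless product of primitives, whose size is the sum of their sizes.
- A *primitive* is $r_j$ or $\bar r_j$ with $j\in S$, of size $1$, or a vector $Y_{k,t}^\circ f$ with $k\ge1$ and $f$ a source, of size $k+\operatorname{size}(f)$.

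For a primitive $x$ of bounded size and every fixed integer $p\ge1$, we claim that

$$\mathbb E|x_i|^{2p}\le C\prod_Y\|Y\|_2^{2p}, \tag{10}$$

where the product runs over the matrices used to build $x$.

The quantity $|x_i|^{2p}$ is a contraction of two families of deterministic tensors, with a copy of $O$ on each connecting index. The first family consists of the matrices $O^TY^\circ O$, the vectors $O^Tr_j$, and their conjugates. The second consists of coordinate vectors and the traceless tensors above.

Suppose there are $\nu$ connecting indices. The Weingarten formula (Collins & Śniady, 2006) expresses the expectation as a sum over pairs of pairings of these indices, with coefficients $O(N^{-\nu/2})$. One pairing contracts the first family, and the other contracts the second. A term vanishes if some tensor is contracted with itself, because the tensors are traceless. Every other contraction is bounded by the product of the Euclidean norms, by repeated use of the Cauchy–Schwarz inequality.

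A matrix $Y^\circ$ has two indices and Euclidean norm at most $\sqrt N\|Y\|_2$. The tensor of its source has norm at most $\sqrt N$. An eigenvector has one index and norm $\sqrt N$. The powers of $N$ therefore cancel, and (10) follows.

The same proof applies when the outermost matrix is $P_j$. Since $\ell_j(f)r_j=P_j^\circ f+f/N$, every source of bounded size satisfies

$$\mathbb E|\ell_j(f)|^{2p}\le C(1+\sigma_j)^{2p}\prod_Y\|Y\|_2^{2p}. \tag{11}$$

Let $n_0=\lceil2/\eta\rceil$. We have $\|Y_{k,t}\|_2\le(3g)^ke^{-a|t|/(4T)}$. Thus the products in (10) and (11), summed over all primitives and sources of size at most $n_0+1$, are bounded by $C_p$ times a power of $N$ which does not depend on $p$. Take $p$ large and apply Markov's inequality. With probability tending to one, all these primitives $x$ and sources $f$ satisfy

$$\|x\|_\infty\le K^{1/2},\qquad |\ell_j(f)|\le K(1+\sigma_j)\quad(j\in S). \tag{12}$$

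*The norm.* Let the unit ball be the closed absolutely convex hull of the $e_i$ and of the vectors $K^{-s}x_1\cdots x_n$, where $n$ is odd and the factors are primitives of total size $s\le n_0$. The first two assertions in (7) follow from this definition and (12).

An odd product of the primitives in (12), of any total size $s$, has norm at most $K^s$. For $s\le n_0$ this is the definition. For $s>n_0$, the norm is at most $NK^{s/2}\le K^s$. A product involving $e_i$ is a multiple of $e_i$. Together these facts prove the last assertion in (7). The expansion of traceless products also shows that a source of size $s\le n_0$ has norm at most $CK^s$.

To prove (8), first let $f$ be such a source. Since $|N^{-1}\operatorname{tr}Y|\le\|Y\|_2$,

$$\|G_tWf\|_X\le K^2\alpha_t\big(\|Y_{1,t}^\circ f\|_X+C\|f\|_X\big)\le CK^{s+3}\alpha_t.$$

Next let $x=Y_{k,t'}^\circ f$ be a primitive of size $s\le n_0$. Then $G_tWx$ is the sum of $G_tWY_{k,t'}f$ and a bounded multiple of $G_tWf$. The first term vanishes unless $t,t'$ are both nonnegative or both negative. In that case it equals $(\alpha_{t+t'}/\alpha_{t'})Y_{k+1,t+t'}f$, and $\alpha_{t+t'}\le\alpha_t\alpha_{t'}$. Hence again $\|G_tWx\|_X\le CK^{s+3}\alpha_t$. Finally, $G_t$ annihilates $r_j$ and $\bar r_j$.

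Expanding a product into sources and single primitives, and bounding the coefficients by (12), gives the first inequality in (8). The second follows from the same expansion, because $\ell_jG_t=0$ makes $\ell_j(Y_{k,t}^\circ f)$ a bounded multiple of $\ell_j(f)$. □

### 4.3. The coupling coefficients

The cubic term of $\tanh$ couples the critical modes through

$$\gamma_{jk}=-(2-\delta_{jk})\frac{\lambda_j}{\mu_j}\,\ell_j(r_jr_k\bar r_k).$$

**Lemma 4.3.** *Condition on $A_0$ as above. Then $\mathbb E|\gamma_{jk}|^2\le C(1+\sigma_j^2)$ for all $j,k\in S$.*

*Fix $R$ and take at most $R$ critical modes, all with $\sigma_j\in[1/R,R]$. The joint law of their coefficients $\operatorname{Re}\gamma_{jk}$ is within $o(1)$, in the bounded Lipschitz metric, of that of independent Gaussian variables. These have means bounded by $C$ and variances between $\sigma_j^2/C$ and $C\sigma_j^2$, where $C$ depends only on $g$. The error is uniform in $A_0$ and in the choice of modes.*

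**Proof.** Put $f_{jk}=\mathsf H(r_j,r_k,\bar r_k)$. By (9),

$$\ell_j(r_jr_k\bar r_k)=\tfrac N{N+2}(1+\delta_{jk})+\ell_j(f_{jk}).$$

Also $1/2\le|\lambda_j/\mu_j|\le4g$. The first assertion now follows from (11).

Let $U$ be the real span of the real and imaginary parts of the chosen $r_j$. By Proposition 4.1(b), these parts form an asymptotically orthogonal frame with uniformly random orientation. The empirical moments of the coordinates of the $r_j$ therefore converge to those of independent standard complex Gaussian variables.

In this limit $f_{jk}$ becomes the Hermite polynomial $r_j(|r_k|^2-1-\delta_{jk})$. Consequently the $f_{jk}$ and their conjugates are asymptotically orthogonal to each other and to $U$, and $\|f_{jk}\|^2\to1+\delta_{jk}$.

Write $\ell_j=(l_j,\cdot)$, so that $\|l_j\|=\sigma_j\sqrt N$. The projection of $l_j$ onto $U+iU$ has bounded norm, because $\ell_j(r_k)=\delta_{jk}$ and $\ell_j(\bar r_k)=0$. It contributes $o(1)$ to $\ell_j(f_{jk})$.

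Given the $r_j$, the remaining part of $O$ is Haar distributed on the orthogonal complement. Any fixed number of its matrix entries, multiplied by $\sqrt N$, converge to independent standard Gaussian variables. Hence the $\ell_j(f_{jk})$ are asymptotically independent circular complex Gaussians with variances $(1+\delta_{jk})\sigma_j^2$. □

## 5. From the amplitude equations to the reservoir

To treat inputs and continuous time together, we consider

$$x_{t+1}=F(x_t)+a\,p_t(x_t),\qquad \sup_{t,x}\|p_t(x)\|_\infty\le N^{-3}, \tag{13}$$

where each $p_t:\mathbb R^N\to\mathbb R^N$ is continuous. The following theorem says that a large reservoir reproduces any given hyperbolic Lotka–Volterra dynamics.

**Theorem 5.1.** *Let $g>1$ and $\delta,\kappa>0$. Let $\Lambda\subset\mathbb R^m$ be a compact hyperbolic set of a system (3), without equilibria. Fix a sufficiently large $L$ and put $\varepsilon=L/N$. For large $N$, with probability at least $1-\kappa$, there are $m$ critical modes, numbered $1,\dots,m$, with the following property.*

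*For every orbit $\chi$ in $\Lambda$ and every system (13), there are an entire trajectory with $\sup_t\|x_t\|_\infty\le K^3N^{-1/2}$ and times $\tau_t$, with $\tau_0=0$, such that*

$$|\tau_{t+1}-\tau_t-a\varepsilon|\le\delta a\varepsilon,\qquad \Big|\log\frac{|\ell_j(Wx_t)|^2}{\varepsilon}-\chi_j(\tau_t)\Big|\le2\delta\quad(1\le j\le m).$$

We prove this in three steps. We may assume that $\delta$ is small, and we use a tolerance $r>0$ which is small relative to $\delta$. It suffices to bound the failure probability by a fixed multiple of $\kappa$.

### 5.1. Choosing the modes

Let $b^*,M^*$ be the coefficients of the given system. Choose disjoint open intervals $I_1,\dots,I_m$, bounded away from zero, such that $|2d-b_j^*|\le r$ for $d\in I_j$.

By Proposition 4.1(e), there is an $R$ with the following property. For any $J$ and all large $L$, with probability at least $1-\kappa$, there are $J$ disjoint $m$-tuples of critical modes whose $j$-th members have $d/L\in I_j$ and $\sigma\in[1/R,R]$. These tuples are selected using $A_0$ only. For each tuple, numbered $1,\dots,m$, put

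$$b_j=2d_j/L,\qquad M_{jk}=2\operatorname{Re}\gamma_{jk}.$$

By Lemma 4.3, the events $\max_{j,k}|M_{jk}-M^*_{jk}|<r$ for the different tuples are asymptotically independent. Their limiting probabilities have a positive lower bound independent of $J$ and $L$. Fix $J$ so that at least one of them occurs with probability at least $1-\kappa$. Then fix $L$.

We must also ensure that no other critical mode is neutral. By Chebyshev's inequality, Lemma 4.3 and Proposition 4.1(d), we can fix $D$ so large that all $J$ tuples lie in $S_D$ and, with probability at least $1-2\kappa$,

$$L|\gamma_{jk}|\le r|d_j|\quad\text{for all }j\in S\setminus S_D\text{ and all }k\text{ in the tuples}. \tag{14}$$

For a given tuple and $j\in S_D$ outside it, define a row vector and an effective growth rate by

$$w_j=(\operatorname{Re}\gamma_{jk})_{k\le m}\,M^{-1},\qquad \tilde d_j=d_j-L\,w_jb.$$

Under the Gaussian laws of Lemma 4.3, almost surely $M$ is invertible and $\tilde d_j\ne0$, because $b\neq0$. By Proposition 4.1(d), the parameters of these laws range over a compact set. So there is a constant $R'$ such that, with probability at least $1-\kappa$,

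$$|w_j|\le R',\qquad|\tilde d_j|\ge1/R' \tag{15}$$

for all tuples and all such $j$.

From now on we fix a successful tuple and assume (14), (15), Proposition 4.1(a)–(d) and Lemma 4.2. The rest of the proof is deterministic.

### 5.2. Normal form

Write $Wx=\sqrt\varepsilon\,v$ and

$$v=v_0+y,\qquad v_0=\sum_{j\in S}(z_jr_j+\bar z_j\bar r_j),\qquad y=Qv.$$

We consider states with $\|z\|_1=\sum_j|z_j|$ bounded and $\|y\|_X\le N^{-c/3}$. Then $\|v\|_X\le K^2$. A prime denotes the value after one step of (13).

By (7), the Taylor series of $\tanh$ converges in the norm $\|\cdot\|_X$, and

$$v'=Bv+a\varepsilon Wf,\qquad \|f+v_0^3/3\|_X\le K^{O(1)}N^{-c/3}. \tag{16}$$

The perturbation $p_t$ is included in this error, since $\varepsilon^{-3/2}\|p_t\|_X\le N^{-1/2}$. In particular,

$$y'=By+a\varepsilon QWf,\qquad\|f\|_X\le K^{O(1)}. \tag{17}$$

Let $\mathcal E_j$ denote any continuous function of the state, possibly depending on $t$, which is bounded by $K^{O(1)}(1+\sigma_j)N^{-c/3}$. Applying $\ell_j$ to (16) gives

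$$z_j'=\mu_jz_j+a\varepsilon\sum_\pi c_{j\pi}z^\pi+a\varepsilon\mathcal E_j.$$

Here $z^\pi$ runs over the cubic monomials in $z,\bar z$, and $|c_{j\pi}|\le K^{O(1)}(1+\sigma_j)$.

Let $\mu^\pi$ be the corresponding monomial in $\mu,\bar\mu$. Call $\pi$ resonant for $j$ if $z^\pi=z_j|z_k|^2$ for some $k$. In that case $c_{j\pi}=\mu_j\gamma_{jk}$. For every other monomial, Proposition 4.1(b) and $|\mu_k|=1+O(a/T)$ give $|\mu_j-\mu^\pi|\ge aN^{-1/4}/2$. Set

$$\zeta_j=z_j+a\varepsilon\sum_{\pi\text{ nonresonant}}\frac{c_{j\pi}z^\pi}{\mu_j-\mu^\pi}.$$

By Proposition 4.1(a), $\sum_{j\in S}(1+\sigma_j)\le2KN^c$. Thus, on bounded sets in $\|\cdot\|_1$, the difference $\zeta-z$ and its derivative are at most $N^{-1/2}$. In particular, $\zeta$ is a valid coordinate.

The substitution cancels the nonresonant terms. Since $\sum_j|z'_j-\mu_jz_j|\le a\varepsilon K^{O(1)}N^c$, the new errors in the $j$-th equation are at most $a\varepsilon K^{O(1)}(1+\sigma_j)N^{-1/2}$.

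We further restrict to $\sum_{j>m}|\zeta_j|\le CN^{-c/4}$, where $j>m$ refers to the critical modes outside the tuple. The resonant terms with $k>m$ can then be absorbed into the error, and we obtain

$$\zeta_j'=\mu_j\zeta_j\Big(1+a\varepsilon\sum_{k\le m}\gamma_{jk}|\zeta_k|^2\Big)+a\varepsilon\mathcal E_j. \tag{18}$$

*The chosen modes.* For $j\le m$ write $\zeta_j=\exp(q_j/2+i\theta_j)$, with $q$ within distance $1$ of $\Lambda$. Then (18) gives

$$q'=q+a\varepsilon\big(b+Me^q+o(1)\big)=q+a\varepsilon\big(V(q)+O(r)\big), \tag{19}$$

where $V$ is the given vector field and the constant in $O(r)$ depends only on $\Lambda$. The increments $\theta'_j-\theta_j=a\omega_j+o(1)$ are continuous functions of the state.

*The other critical modes.* For $j\in S\setminus S_D$ put $\xi_j=\zeta_j$. For $j\in S_D$ with $j>m$ put $\xi_j=e^{-w_jq}\zeta_j$. The latter substitution expresses the classical fact that time averages in a Lotka–Volterra system equal the equilibrium densities (Hofbauer & Sigmund, 1998). In both cases,

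$$\xi_j'=\mathsf m_j\xi_j+a\varepsilon\mathcal E_j, \tag{20}$$

with a multiplier $\mathsf m_j$ which depends continuously on the state.

In the first case, (14) gives $(N/a)\log|\mathsf m_j|=d_j(1+O(r))$. In the second, the first equality in (19) gives $(N/a)\log|\mathsf m_j|=\tilde d_j+o(1)$. By (15), each $\log|\mathsf m_j|$ therefore has a fixed sign, and

$$\big|\log|\mathsf m_j|\big|\ge\frac{a(1+|d_j|)}{CN}. \tag{21}$$

### 5.3. Construction of the trajectories

We use a fixed point form of the shadowing argument. Let $\varphi^\tau$ be the flow of $V$, and let $\mathbb RV\oplus E^s\oplus E^u$ be its hyperbolic splitting over $\Lambda$. Put $\Delta=a\varepsilon$.

The unknowns are sequences $(s_t,e_t,\vartheta_t,\xi_t,y_t)_{t\in\mathbb Z}$ with $s_t\in\mathbb R$, $e_t\in\mathbb R^m$, $y_t\in Q\mathbb R^N$ and

$$|s_t|\le\delta,\quad|e_t|\le\delta,\quad\vartheta_t\in[-4,4]^m,\quad\|\xi_t\|_1\le N^{-c/4},\quad\|y_t\|_X\le N^{-c/3}.$$

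They form a convex set which is compact in the product topology. Each element determines a sequence of states through $\tau_0=0$, $\theta_0=0$ and

$$\tau_{t+1}-\tau_t=\Delta(1+s_t),\qquad\theta_{t+1}-\theta_t=\vartheta_t,\qquad q_t=\chi(\tau_t)+e_t.$$

Evaluate $q'$, $\theta'$, $f$, $\mathsf m_j$ and $\mathcal E_j$ along these states. We define new sequences as follows.

*The variables $s$ and $e$.* Let $\Phi_t=D\varphi^{\tau_{t+1}-\tau_t}(\chi(\tau_t))$, and define $\mathsf g_t$ by

$$\Delta\mathsf g_t=q_t'-\chi(\tau_{t+1})-\Phi_te_t+\Delta s_tV(\chi(\tau_{t+1})).$$

Taylor expansion of (19) gives $|\mathsf g_t|\le C_\Lambda(r+\delta^2+\Delta)$. Decompose

$$\mathsf g_t=s_t^{new}V(\chi(\tau_{t+1}))+\mathsf g_t^\perp,\qquad\mathsf g_t^\perp\in E^s\oplus E^u.$$

Let $e^{new}$ be the bounded solution in $E^s\oplus E^u$ of $e^{new}_{t+1}=\Phi_te^{new}_t+\Delta\mathsf g_t^\perp$. It is obtained by summing the stable components over the past and the unstable components over the future.

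By hyperbolicity, $s^{new}$ and $e^{new}$ are bounded by $C_\Lambda(r+\delta^2+\Delta)$. Here $C_\Lambda$ depends only on $V$ and $\Lambda$, so our choice of $\delta$ and $r$ makes this bound at most $\delta$.

*The phases.* Put $\vartheta_t^{new}=\theta'_t-\theta_t$.

*The variables $\xi$.* Let $\xi^{new}$ be the bounded solution of the linear equations (20), with the multipliers and errors just evaluated. By (21) and Proposition 4.1(a),

$$\|\xi_t^{new}\|_1\le K^{O(1)}N^{-c/3}\sum_{j\in S}\frac{1+\sigma_j}{1+|d_j|}\le N^{-c/4}.$$

*The variables $y$.* Let $y^{new}$ be the bounded solution of (17), namely

$$y_t^{new}=a\varepsilon\sum_{n<t}G_{t-1-n}Wf_n-a\varepsilon\sum_{n\ge t}G_{t-1-n}Wf_n.$$

By (6) and (8), $\|y_t^{new}\|_X\le K^{O(1)}N^{-c/2}\le N^{-c/3}$.

We have defined a map of the convex set into itself. All the series involved converge uniformly, so the map is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. At a fixed point, the coordinates at time $t+1$ equal the primed coordinates at time $t$. The states therefore form a bounded entire trajectory of (13).

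This trajectory satisfies $\|Wx_t\|_\infty\le K^2\sqrt\varepsilon$. Summing (13) over the past gives $\|x_t\|_\infty\le K^2\sqrt\varepsilon+N^{-3}$. Finally, $\ell_j(Wx_t)/\sqrt\varepsilon=\zeta_j+O(N^{-1/2})$. This proves Theorem 5.1. □

### 5.4. Proof of Theorem 2.1

Apply Theorem 5.1 to the set in Proposition 3.1, with $3\eta\le\eta_0$, $L\ge4\Theta H$ and small $\delta$. This gives a trajectory $x^s$ for every $s\in\{0,1\}^{\mathbb N}$.

Suppose that the logarithmic intensities $\log(|\ell_j(Wx_t)|^2/\varepsilon)$ of $x^s$ and $x^{s'}$ differ by at most $\delta$ for all $j\le m$ and $0\le t\le n$. Then $|\chi^s(\tau_t)-\chi^{s'}(\tau'_t)|\le C\delta$.

The first four coordinates force $\tau_t-\tau'_t$ to lie within $C\delta$ of $\Theta\mathbb Z$. This difference starts at zero and changes in small steps, so $|\tau_t-\tau'_t|\le C\delta$. Consider the times at which $\tau_t$ is nearest to $k\Theta$. For small $\delta$, they show that $s_k=s'_k$ whenever $k\le na\varepsilon/(2\Theta)$.

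For fixed $N$, the logarithmic intensities are uniformly continuous on the region visited. Hence there is $\delta_N>0$ such that at least $2^{\lfloor na\varepsilon/(2\Theta)\rfloor}$ of the trajectories are pairwise $(n,\delta_N)$-separated. For large $n$ this number exceeds $\exp(aHn/N)$. Different sequences $s$ give different futures, and therefore different states at time $0$.

Since $\tanh$ is 1-Lipschitz, the reservoir (1) with an input as in (iii) has the form (13). As $\kappa$ is arbitrary, this proves (iii). Taking zero input gives (i).

For (ii), take $a=N^{-4}$. On the cube, solutions of (2) satisfy $\|\ddot x\|_\infty\le C\sqrt N$. The time-$a$ map of the flow is therefore $F+ap$ with $\|p\|_\infty\le N^{-3}$. Extend $p$ continuously to $\mathbb R^N$ with the same bound. The trajectories obtained above stay in the cube, so the time-$a$ map has entropy at least $aH/N$. Dividing by $a$ gives (ii). □

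## 6. Discussion

We have shown that, with high probability, a large Gaussian reservoir of any fixed gain above one contains chaotic trajectories. The mechanism is local. The degenerate bifurcations of Yildiz et al. (2012) require tuned weights. A large random reservoir instead offers so many groups of nearly neutral modes that one of them is tuned by chance.

This does not contradict the observation that the first instability is oscillatory. It does show that the interval of spectral radii between the first instability and the first appearance of positive entropy shrinks to zero as the reservoir grows. In this topological sense, the edge of stability of a large undriven reservoir is also an edge of chaos.

The scope of the result can be summarized as follows:

- We prove that $Nh_{top}/a\to\infty$ in probability. Simulations suggest that the entropy of the standard reservoir is in fact proportional to $N$.
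- Our trajectories lie near the origin, where many directions are unstable. We do not expect them to be attracting, and we prove nothing about typical initial states.
- The theorem is asymptotic. It gives no useful estimate of the required network size.
- Inputs are covered only up to amplitude $N^{-3}$. Strong inputs can restore the ESP above spectral radius one, so the result is no argument against using such reservoirs.
- Gaussian weights enter through orthogonal invariance and exact eigenvalue formulas. Sparse and other non-Gaussian reservoirs are not covered.

## Appendix. Proof of Proposition 4.1

In this appendix $z=x+iy=\sqrt N\lambda/g$ denotes an eigenvalue of $\tilde A=\sqrt NA$. Vector norms $|\cdot|$ and matrix norms $\|\cdot\|_F$ are the unnormalized Euclidean ones, and $e_n(w)=\sum_{k\le n}w^k/k!$. The *bulk* means that $z/\sqrt N$ lies in a fixed compact subset of the open upper half of the unit disc.

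Besides $\|A\|\to2$ and $\rho(A)\to1$, we use the following published facts.

**(G1)** The $k$-point density $\rho_k$ of the eigenvalues in the upper half-plane is the modulus of the Pfaffian of $\mathcal K(v,w)$, where $v,w$ run through $z_1,\bar z_1,\dots,z_k,\bar z_k$ and

$$\mathcal K(v,w)=\frac{v-w}{\sqrt{2\pi}}\phi(v)\phi(w)e_{N-2}(vw),\qquad\phi(z)^2=e^{y^2-x^2}\operatorname{erfc}(\sqrt2|y|)$$

(Sommers & Wieczorek, 2008). In particular, $\rho_1\le C\min(1,y)$, and $\rho_1\to1/\pi$ in the bulk. The density of real eigenvalues is bounded (Edelman, Kostlan, & Shub, 1994).

**(G2)** In the real Schur form of $\tilde A$, with any prescribed ordering of the eigenvalues, the entries above the diagonal blocks are standard Gaussians, independent of each other and of those blocks. The block of a nonreal $z$ is $Z=\begin{pmatrix}x&\beta\\-\beta'&x\end{pmatrix}$ with $\beta\beta'=y^2$. Given the eigenvalues, $\mathsf d=\beta-\beta'\ge0$ has density proportional to $\mathsf de^{-\mathsf d^2/2}(\mathsf d^2+4y^2)^{-1/2}$.

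Conditionally on an eigenvalue at $z$, the matrix is orthogonally similar to $\begin{pmatrix}Z&Y\\0&A'\end{pmatrix}$ with independent blocks. Here $Y$ is standard Gaussian, and $A'$ has size $n=N-2$ and the standard Gaussian law weighted by $|\det(z-A')|^2$ (Edelman, 1997). We write $\mathbb E_z$ and $\mathbb P_z$ for this conditional law.

**(G3)** For any $\eta'>0$, with probability tending to one, every disc of radius $s\ge1$ contains at most $N^{\eta'}s^2$ eigenvalues of $\tilde A$ (Tao & Vu, 2015).

**(G4)** For real $\lambda$, the least singular value of $A-\lambda$ is at most $s$ with probability at most $CNs$ (Sankar, Spielman, & Teng, 2006).

We also need some elementary geometry. The curve $|1-a+a\lambda|=1$ is a circle through $1$ which meets the real axis at right angles. Near it, $\lambda\mapsto d/N+i\omega$ is locally conformal, with derivative bounded above and below uniformly in $a$. Hence, for $D\le N$, the region $\{|d|\le D,\ |\lambda|\le3g\}$ has area $O(D)$ in the $z$-plane. Its horizontal sections with $|y|\le1$ have length $O(D/\sqrt N)$.

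### A.1. Condition numbers

Squared eigenvalue condition numbers of order $N$ were found by Chalker and Mehlig (1998). The Schur method below follows Bourgade and Dubach (2020), Fyodorov (2018), and Würfel, Crumpton, and Fyodorov (2024).

Put $\mathsf G=(z-A')^{-1}$, and let $l$ be a unit left eigenvector of $Z$ for $z$. The block form gives

$$N\sigma^2=\Big(1+\frac{\mathsf d^2}{4y^2}\Big)\big(1+|lY\mathsf G|^2\big). \tag{22}$$

Under the unweighted Gaussian law, expansion into principal minors gives $\mathbb E|\det(z-A')|^2=n!\,e_n(|z|^2)$. The same expansion bounds the second moment of each cofactor by $(n-1)!\,e_n(|z|^2)$. Therefore $\mathbb E_z\|\mathsf G\|_F^2\le n$. Since $\mathbb E_z\mathsf d^2\le2$, we get $\mathbb E_z\sigma^2\le1+y^{-2}$.

By (G1), with probability tending to one no eigenvalue has $0<|y|\le1/N$. Restrict to this event and to $\|A\|\le3$. Integration against $\rho_1$ gives

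$$\mathbb E\sum_{\text{nonreal},\ |d_j|\le D}(1+\sigma_j^2)\le CD\qquad(1\le D\le N). \tag{23}$$

The corresponding sum over all nonreal eigenvalues has expectation at most $CN$.

For real eigenvalues we use an argument of Banks, Garza-Vargas, Kulkarni, and Srivastava (2020). Near a simple real eigenvalue, the real points where the least singular value is at most $s$ fill a length $(2+o(1))s\|P_j\|$ as $s\to0$. Fatou's lemma and (G4) give

$$\mathbb E\sum_{\text{real},\ |d_j|\le D}\sigma_j\le CD/\sqrt N. \tag{24}$$

The corresponding sum over all real eigenvalues has expectation at most $C\sqrt N$.

Next we bound $\sigma$ from below in the bulk. Let $a_i$ be the $i$-th row of $A'$. The direction of $\mathsf Ge_i$ is that of a unit cofactor vector $w_i$, which does not depend on $a_i$. With $X_i=a_i\cdot w_i$, the identity $(z-A')\mathsf G=I$ gives

$$|z\mathsf G_{ii}-1|=|X_i|\,|\mathsf Ge_i|.$$

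Given the other rows, $X_i$ has a centered Gaussian law of variance one, weighted by $|X_i-\text{const}|^2$. Hence $\mathbb E_z|X_i|^2\le3$. Summing over $i$ gives

$$|n-z\operatorname{tr}\mathsf G|\le\|\mathsf G\|_F\Big(\sum_i|X_i|^2\Big)^{1/2}.$$

Differentiating the formula for $\mathbb E|\det(z-A')|^2$ gives

$$\mathbb E_z|\operatorname{tr}\mathsf G-\bar z|^2=\frac{e_{n-1}+|z|^2(e_n-2e_{n-1}+e_{n-2})}{e_n}=1+o(1),$$

where the truncated exponentials are evaluated at $|z|^2$. Thus $z\operatorname{tr}\mathsf G/n=|z|^2/n+o(1)$ in probability, and this stays away from $1$. It follows that $N/\|\mathsf G\|_F^2$ is bounded in probability.

Given $A'$ and $Z$, the vector $lY\mathsf G$ is centered Gaussian with mean square $\|\mathsf G\|_F^2$. Its squared norm is below $s$ times this mean with probability at most $C\sqrt s$. Together with (22) and the upper bound, this yields

$$\lim_{R\to\infty}\limsup_{N\to\infty}\ \sup_{z\text{ in the bulk}}\mathbb P_z\big(\sigma\notin[1/R,R]\big)=0. \tag{25}$$

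### A.2. Angles between eigenvectors, and part (c)

For nonreal eigenvalues let $\Delta_{jk}=\min(|z_j-z_k|,|z_j-\bar z_k|)$. If $\Delta_{jk}\ge1$, place their blocks $Z_j,Z_k$ first in the Schur form, with off-diagonal block $Y$. The inner product of the two unit right eigenvectors has modulus at most

$$\|(z_k-Z_j)^{-1}\|\,\|Y\|\le(1+\mathsf d)\|Y\|/\Delta_{jk}.$$

By (G2) and a union bound, with probability tending to one all these inner products are at most $C\log N/(1+\Delta_{jk})$. By transposition, the same holds for left eigenvectors. The inner product of a unit right eigenvector with its conjugate has modulus at most $\mathsf d/(2|y|)\le C\log N/|y|$.

Consequently

$$N^{-1}|\operatorname{tr}P_j^*P_k|\le C\sigma_j\sigma_k(\log N)^2(1+\Delta_{jk})^{-2}.$$

By (G3) and the Schur test, all coefficients $c_j$ satisfy

$$\Big\|\sum_{\text{nonreal}}c_jP_j\Big\|_2^2\le K\sum_j|c_j|^2\sigma_j^2. \tag{26}$$

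Apply Markov's inequality to (23) and (24) for dyadic $D$. With probability tending to one, the sums themselves obey these bounds for all $D$, with $C$ replaced by $K$. The same holds for the sums over the whole spectrum.

Put $p=a|t|$. The nonzero eigenvalues of $G_t$ have moduli $e^{-p|d_j|/N}$, with $|d_j|/N\ge1/T$. Use (26) for the nonreal eigenvalues and the triangle inequality for the real ones. This gives

$$\|G_t\|_2\le CK\sqrt{N/(1+p)}\;e^{-p/(2T)},$$

which proves (c).

### A.3. Parts (a) and (b)

By (G1), the expected number of real eigenvalues with $|d_j|\le N^c$ is $O(N^{c-1/2})$. By (23), the sum in (a) has expectation $O(\log N)$. This proves (a).

The expected number of critical modes with $y\le N^{1/2-2c}$ is $O(N^{-c})$, so we may assume that there are none. From (G1),

$$|\mathcal K(v,w)|\le\frac{C|v-w|}{\sqrt{|\operatorname{Im}v\,\operatorname{Im}w|}}\;|e_{N-2}(vw)|\,e^{-(|v|^2+|w|^2)/2}. \tag{27}$$

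The product of the last two factors is at most one. Hence $\rho_k\le CN^{2ck}$ on the remaining part of the critical region, for $k\le4$.

A frequency combination which does not cancel identically violates (b) on a set of $k$-tuples of volume $O(N^{ck-1/4})$. The expected number of violations is therefore $O(N^{12c-1/4})$, which tends to zero.

In particular, distinct critical modes have $\Delta_{jk}\ge N^{1/4}/C$. The bounds of Section A.2 now give the remaining assertions of (b).

### A.4. Parts (d) and (e)

The bounds in (d) on $|S_D|$ and on the sum follow from (23) and Markov's inequality. The part of the curve $|1-a+a\lambda|=1$ within distance $s$ of the real axis or of the circle $|\lambda|=g$ has length tending to zero with $s$, uniformly in $a$. So, for a sufficiently large choice of the bulk, all of $S_D$ lies in it with probability close to one. Now (25) completes the proof of (d).

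Since $g>1$, the curve contains an arc in the bulk whose length is bounded below uniformly in $a$. Let $\mathsf N$ count the eigenvalues with $d_j/L\in I$ whose frequencies belong to this arc. By (G1), $\mathbb E\mathsf N$ lies between two positive multiples of $L$.

In the bulk, (27) shows that $\rho_2$ is bounded. Moreover, for some $c'>0$,

$$|e_{N-2}(vw)|\,e^{-(|v|^2+|w|^2)/2}\le e^{-|v-\bar w|^2/2}+e^{-c'N}.$$

Thus $\rho_2(z_1,z_2)=\rho_1(z_1)\rho_1(z_2)+o(1)$ when $|z_1-z_2|\ge N^{1/4}$. The other pairs in the region have volume $o(1)$. Hence $\operatorname{Var}\mathsf N\le\mathbb E\mathsf N+o(1)$. For large $L$, it follows that $\mathsf N\ge\mathbb E\mathsf N/2$ with probability at least $1-\kappa/2$.

By (25) and Markov's inequality, we can choose $R$, independently of $L$, so that with probability at least $1-\kappa/2$ at most $\mathbb E\mathsf N/4$ of these eigenvalues have $\sigma_j\notin[1/R,R]$. This proves (e). □
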